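# BALANCED REPEATED REPLICATION WITH A LINEAR NUMBER OF REPLICATES FOR UNEQUAL STRATUM SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

Balanced repeated replication requires a list of subsamples that is exactly balanced within and between strata. We determine the order of the number of distinct subsamples needed when the stratum sample sizes are unequal. If every subsampling fraction is a multiple of $1/q$, where $q$ is a prime power, then $C_qn$ suffice, where $n$ is the total sample size, and more than $n/2$ are necessary. Repetitions must be allowed, since otherwise $\exp\{(1+o(1))(n\log n)^{1/2}\}$ subsamples may be needed. For every stratified simple random sample with at least two units per stratum, we also obtain a variance estimator computed from $O(n)$ pairs of half-samples without rescaling. It equals the usual unbiased estimator for linear statistics, finite population corrections included, and under standard regularity conditions it is consistent for sample quantiles. The main tool is a coupling theorem for arbitrary finite distributions. The constants in the upper bounds are very large.

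*AMS subject classifications.* Primary 62D05; secondary 05B15, 62G09.

*Key words and phrases.* Balanced half-samples, difference matrix, orthogonal multi-array, sample quantile, stratified sampling.

## 1. Introduction

The balanced repeated replication (BRR) method estimates the variance of a survey statistic by recomputing it on a fixed list of subsamples. The list is chosen so that, for linear statistics, it gives the same answer as complete enumeration. The method is attractive only if the list is short. With two units in each of $L$ strata, McCarthy (1969) obtained about $L$ half-samples from a Hadamard matrix. Gurney and Jewett (1975) treated a common prime number of units per stratum. Gupta and Nigam (1987) and Wu (1991) used mixed orthogonal arrays to retain one unit from each of several unequal strata.

The delete-one jackknife is inconsistent for sample quantiles. Shao and Wu (1992) showed, under regularity conditions, that BRR is consistent for them with any balanced list that retains a fixed fraction of every stratum. They left open the construction of such lists with economical size. Sitter (1993) and Mukerjee (1998) studied the required objects, called balanced orthogonal multi-arrays, and constructed them for particular parameters. For general stratum sizes, the best bound known to us on the number of distinct subsamples has order $n^2$. It follows from Carathéodory's theorem, as in Wynn (1977). For a single stratum, Kuperberg, Lovett and Peled (2017) give lists of polynomial size without repetitions.

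Other methods give up part of the requirement. Grouping the units of each stratum loses exact balance and can be inconsistent [Rao and Shao (1996)], and strata of odd size introduce a bias [Slootbeek (1998)]. Fay (1989) obtains exactness with about $n$ replicates, but these are real-valued perturbations of the sampling weights and are not subsamples.

In this paper we show that a linear number of subsamples suffices, however many strata there are and however much their sizes differ. Some notation is needed for a precise statement.

Stratum $h$ contains $n_h\ge2$ sampled units. Put $n=\sum_hn_h$ and $n_*=\max_hn_h$. A subsample is $\mathbf s=(\mathbf s_1,\dots,\mathbf s_L)$ with $\mathbf s_h\subset\{1,\dots,n_h\}$. Given integers $1\le r_h<n_h$, a *plan* is a list of subsamples with $|\mathbf s_h|=r_h$, repetitions being allowed. Its *size* is the length of the list, and its *replicates* are its distinct members. A statistic is computed only once on each replicate, so the number of replicates measures the cost.

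A plan is *balanced* if the proportions of the list containing a given unit of stratum $h$, two given units of stratum $h$, and given units of two strata $g\ne h$ are, respectively,

$$\frac{r_h}{n_h},\qquad \frac{r_h(r_h-1)}{n_h(n_h-1)},\qquad \frac{r_gr_h}{n_gn_h}.\tag{1.1}$$

Suppose that, for an integer $q\ge2$,

$$qr_h/n_h\ \text{ is an integer for every } h.\tag{1.2}$$

This includes the case $r_h=n_h/q$, for which Shao and Wu raised their question. Our results are as follows.

- If (1.2) holds and $q$ is a prime power, there is a balanced plan with at most $C_qn$ replicates. This order is optimal (Theorem 4.1).
- If (1.2) holds for any fixed $q$ and $n_*=O(n/L)$, the smallest size of a balanced plan has order $n+\Lambda$, where $\Lambda$ is the least common multiple of the numbers $n_h-1$ (Theorem 4.2). Since $\Lambda$ can grow faster than any power of $n$, economical plans without repetitions need not exist.
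- For every stratified simple random sample with all $n_h\ge2$, $O(n)$ weighted pairs of half-samples reproduce the usual unbiased variance estimator (Theorem 4.3). The resulting estimator is consistent for quantiles under Conditions 1–3 below (Theorem 5.1).

Section 2 prepares a design for each stratum separately. The main difficulty is to combine these designs. The usual product with a Hadamard matrix first repeats them up to a common length, which may be as large as $\Lambda$, and then multiplies that length by $L$. In Section 3 we prove that they can be combined at a cost proportional to the *sum* of their lengths (Theorem 3.1). We make no attempt to obtain constants of practical size.

For quantiles we use the framework of Shao and Wu (1992), suppressing the index of the sequence of populations. Stratum $h$ of the population consists of $N_h$ independent draws from a distribution $H_h$. A simple random sample $y_{h1},\dots,y_{hn_h}$ is taken from it without replacement, and the strata are independent. Let

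$$W_h=N_h\Big/\sum_gN_g,\qquad f_h=n_h/N_h,\qquad F=\sum_hW_hH_h,\qquad\theta=F^{-1}(p),$$

where $0<p<1$ is fixed. The following conditions are used only in Section 5.

CONDITION 1. The sequence $\theta$ is bounded. There are positive constants $b,b_1,b_2$ such that $b_1\le F'\le b_2$ on $[\theta-b,\theta+b]$, and the derivatives $F'$ are equicontinuous on these intervals.

CONDITION 2. $n\to\infty$, and $nW_h/n_h\le b_0$ for all $h$ and a constant $b_0$.

CONDITION 3. For some constant $c_0$, $\limsup F(-c_0)<p/3$ and $\limsup\{1-F(c_0)\}<(1-p)/3$.

## 2. Balanced partitions of a single stratum

Fix $q\ge2$. In Sections 2–4, $C$ denotes a constant that depends only on $q$ and may change between occurrences. For columns $x,x'$ with entries in $\mathbb Z_q$, write $x\perp x'$ if $x-x'$ takes all $q$ values equally often. A *difference matrix* is a matrix in which $x\perp x'$ for any two distinct columns.

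By the prime number theorem for arithmetic progressions, for every $N\ge1$ there is a prime $P\equiv1\pmod q$ with $N\le P\le CN$. For large $N$ there is one with $N\le P<2N$. The first lemma is the familiar extension of the construction of Paley (1933).

**LEMMA 2.1.** *Let $P\equiv1\pmod q$ be prime. There is a matrix $\Gamma(z,x)$, with rows $z\in\mathbb F_P\cup\{\infty\}$ and columns $x\in\mathbb F_P$, whose entries are blank for $z=x$ and lie in $\mathbb Z_q$ otherwise, such that any two distinct columns satisfy $\perp$ on the rows where neither is blank.*

PROOF. Let $\chi$ be a homomorphism of $\mathbb F_P^*$ onto $\mathbb Z_q$. Put $\Gamma(z,x)=\chi(x-z)$ and $\Gamma(\infty,x)=0$. As $z$ ranges over $\mathbb F_P\setminus\{x,x'\}$, the ratio $(x-z)/(x'-z)$ ranges over $\mathbb F_P^*\setminus\{1\}$. Row $\infty$ supplies the missing value $\chi(1)=0$. □

We need difference matrices with a freely chosen number of rows. Stacking Paley matrices along a sum of primes is an idea used by de Launey and Gordon (2001) for partial Hadamard matrices. Filling a blank in all possible ways appears in Harvey and Sahami (2024).

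**LEMMA 2.2.** *There is a multiple $\kappa$ of $q$, depending only on $q$, such that for all integers $j\ge N\ge1$ there is a difference matrix with $\kappa j$ rows, $N$ columns and at most $3\kappa N$ distinct rows.*

PROOF. Stack $q$ copies of $\Gamma$, filling the blanks of each copy with a different element of $\mathbb Z_q$. This gives a difference matrix with $q(P+1)$ rows and $P$ columns.

We use the following form of Vinogradov's theorem: every sufficiently large $M\equiv3\pmod{2q}$ is a sum of three primes, each congruent to 1 modulo $2q$ and at least $M/4$. It follows from Corollary 1.7 of Green and Tao (2010), applied to the forms $2qx+1$, $2qy+1$ and $M-2-2q(x+y)$, which have no local obstruction.

Let $\kappa=2q^2A$ for a large integer $A$. Write $Aj-3=k_1+\dots+k_q$ with the integers $k_i$ as equal as possible, and put $M_i=3+2qk_i$. Then $\kappa j=q\sum_i(M_i+3)$. If $A$ is large enough, every $M_i$ is at least $4j$ and is covered by Vinogradov's theorem. Hence $\kappa j$ is a sum of $3q$ numbers $q(P+1)$ with primes $P\equiv1\pmod q$, $P\ge j$. Stack the first $N$ columns of the corresponding matrices.

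To bound the number of distinct rows, write $j=kN+j'$ with $N\le j'<2N$. Use $k$ copies of one matrix with $\kappa N$ rows and one matrix with $\kappa j'$ rows. □

Call a vector over $\mathbb Z_q$ *even* if it contains all $q$ symbols equally often. The next construction inflates a smaller design and then fills holes, as in frame constructions for resolvable designs [Stinson (1987)].

**PROPOSITION 2.1.** *There is an integer $c=c(q)$ with the following property. For every positive multiple $v$ of $q$, there is a $c(v-1)\times v$ matrix $X_v$ over $\mathbb Z_q$ with even rows, in which all pairs of distinct columns agree in the same number of rows.*

PROOF. Put $\langle x,x'\rangle=\sum_r\{qI_{(x_r=x'_r)}-1\}$, which vanishes if $x\perp x'$. If a matrix with columns $x_1,\dots,x_v$ has $c(v-1)$ even rows, then $\sum_j\langle x_i,x_j\rangle=0$, so

$$\frac1{v-1}\sum_{j\ne i}\langle x_i,x_j\rangle=-c(q-1)\quad\text{for every } i.\tag{2.1}$$

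Let $B=5q$ and $K=(2qB)!$. For prescribed symbol frequencies on at most $2qB$ positions, a *symmetric list* is a list of $K$ vectors in which all vectors with those frequencies occur equally often. It exists because the number of such vectors divides $K$.

Every large multiple $v$ of $q$ can be written as

$$v=Bu+e,\qquad q\mid u,\quad q\mid e,\quad qB\le e<2qB.$$

Fix $v_0$ so that, for $v>v_0$, we have $u\ge q$ and there is a prime $P\equiv1\pmod q$ with $u\le P<2u$. Let $c=q^2BK\kappa\,v_0!$. We construct $X_v$ by induction, with an additional property:

(S) The rows are divided into $K$ parts of equal size, and there are two spare columns $y,y'$. Within each part, $y\perp y'$, and $y\perp x$ and $y'\perp x$ for every column $x$ of $X_v$.

For $v\le v_0$, let each part contain all combinations of an even row and two spare entries equally often.

For $v>v_0$, divide the columns into $u$ *cells* of size $B$ and a set $E$ of size $e$. Let $(\alpha_k)$ and $(\beta_k)$ be symmetric lists of even vectors of lengths $B$ and $e$. Let $(\gamma_k)$ be a symmetric list of vectors of length $e$ in which 0 occurs $(e+B)/q-B$ times and every other symbol occurs $(e+B)/q$ times. A scalar added to a vector is added to each coordinate. We use three kinds of rows, all of them even.

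(a) Take each row of $X_u$, and fill cell $g$ with its $g$th entry. If the row lies in part $k$ and has first spare entry $y$, put $\beta_k+y$ on $E$. These rows contribute $-c(q-1)$ to the inner product of columns in different cells. By (S), they contribute 0 between a cell and $E$.

(b) Identify the cells with $u$ elements of $\mathbb F_P$. Form a block of rows indexed by $(z,j,k)$, where $z\in\mathbb F_P\cup\{\infty\}$, $j\in\mathbb Z_q$ and $k\le K$. Put $\alpha_k+\Gamma(z,g)$ on each cell $g\ne z$. If $z$ is a cell, fill it with $j$ and put $\gamma_k+j$ on $E$. Otherwise put $\beta_k+j$ on $E$.

The block contributes 0 between different cells $g,g'$. This follows from Lemma 2.1 on the rows with $z\ne g,g'$, and by summation over $j$ on the others. Between cell $g$ and $E$, summation over $j$ cancels the rows with $z\ne g$. The remaining $qK$ rows contribute

$$qK\left\{\frac{e+B-qB}{e}-1\right\}=-\frac{qK(q-1)B}{e}.$$

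Use $ce/(q^2KB)$ copies of this block.

(c) Put

$$R=\frac{c}{qKB}\{B(v-u)-e(P+1)\}.$$

The expression in braces is at least $Bu(B-1-4q)\ge u+1$. Lemma 2.2 therefore gives a difference matrix $D$ with $R$ rows and $u+1$ columns. For each row $z$ and each $k\le K$, put $\alpha_k+D(z,g)$ on cell $g$ and $\beta_k+D(z,u+1)$ on $E$. These rows contribute 0 between different cells, and between a cell and $E$.

There are $c(v-u)/q$ rows of kinds (b) and (c). Replace each by a *bundle* of $q$ identical rows. With the rows (a), this gives $c(v-1)$ rows. The inner product is now $-c(q-1)$ between different cells, and also between a cell and $E$. Within a cell, or within $E$, it is constant because the lists are symmetric. By (2.1), these constants also equal $-c(q-1)$.

It remains to verify (S). Add the same number of bundles to each of the $K$ parts of the rows (a). On the rows (a), let both new spare columns equal the old column $y'$. On each bundle, let the first run through $\mathbb Z_q$ and let the second exceed it by a constant $\delta$. Within each part, both then satisfy $\perp$ with every column of $X_v$.

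In each part, use every nonzero $\delta$ on $c(v-1)/(q^2K)$ bundles. Use $\delta=0$ on the remaining bundles, whose number $c\{v-1-q(u-1)\}/(q^2K)$ is nonnegative. Each nonzero difference then occupies exactly $1/q$ of the part, and hence so does the zero difference. □

## 3. A coupling theorem

In the application, a *label* $\ell_h$ selects a partition of stratum $h$, and a *sign* $\sigma_h\in\mathbb Z_q$ selects the classes to be retained. Balance between strata requires pairwise independent signs, but it does not require independent labels.

**THEOREM 3.1.** *Let $q$ be a prime power. For $h=1,\dots,L$, let $\mu_h$ be any probability distribution on $Q_h$ labels, and put $M=\sum_hQ_h$. There are random pairs $(\ell_h,\sigma_h)$, defined on a probability space with at most $CM$ points, such that:*

(i) *$\ell_h$ has distribution $\mu_h$, and $\sigma_h$ is uniform on $\mathbb Z_q$ and independent of $\ell_h$;*

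(ii) *for $g\ne h$, $(\sigma_g,\sigma_h)$ is uniform on $\mathbb Z_q^2$ and independent of $(\ell_g,\ell_h)$.*

*If the $\mu_h$ are rational, the probabilities of the points can be taken rational.*

REMARKS.

1. If every label has positive probability, at least $M$ points are needed, because the functions $I_{(\ell_h=\ell)}\exp(2\pi i\sigma_h/q)$ are nonzero and orthogonal.
2. Taking $q=2$ shows that any symmetric, finitely supported random vectors have an uncorrelated coupling whose support is at most a constant times the sum of their support sizes.
3. The last statement fails without symmetry. Uncorrelated Bernoulli variables with algebraically independent means $p_1,\dots,p_L$ need at least $\binom L2$ points, since the products $p_gp_h$ lie in the rational span of the point masses. See also Karloff and Mansour (1997).

The proof uses matrices whose entries are pairs (label, sign). Two columns are *orthogonal* if, for each pair of labels, their signs satisfy $\perp$ on the rows carrying that pair. An *array* is a matrix with pairwise orthogonal columns. A difference matrix with a constant label is an array. Stacking arrays and merging labels both produce arrays.

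An array is *full* if the signs of a uniformly chosen row have the uniformity and independence properties in (i) and (ii). Replacing each row by its $q$ translates, obtained by adding a constant to all its signs, makes any array full. Fullness does not depend on the group structure of the signs.

We use two ways of joining arrays. Suppose that the columns are divided into groups and that group $g$ has an array $U_g$ with $t$ rows.

*Ordinary product.* Let $D$ be a difference matrix with $R$ rows and a column for each group. In row $(i,z)$, give group $g$ the $i$th row of $U_g$, with $D(z,g)$ added to its signs. The result is an array: fix $z$ to check two columns in the same group, and fix $i$ to check two columns in different groups. It has $tR$ rows, and all label frequencies are multiplied by $R$.

*Hole product.* Identify the groups with distinct elements of $\mathbb F_P$, where $P\equiv1\pmod q$ is prime. Index the rows by $(i,z,j)$, with $i\le t$, $z\in\mathbb F_P\cup\{\infty\}$ and $j\in\mathbb Z_q$. If $z\ne g$, give group $g$ the label 0 and the signs of row $i$ of $U_g$ plus $\Gamma(z,g)$. If $z=g$, give it row $i$ of $U_g$, labels included, with $j$ added to the signs.

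This too is an array. For columns in one group, fix $(z,j)$. For groups $g\ne g'$, fix $i$, apply Lemma 2.1 to the rows with $z\ne g,g'$, and vary $j$ on the others. There are $q(P+1)t$ rows, and the frequency of each nonzero label is multiplied by $q$.

**LEMMA 3.1.** *There is a multiple $\kappa_1$ of $q\kappa$, depending only on $q$, with the following property. For every $N\ge1$ and every multiple $a$ of $q\kappa$ in $[0,\kappa_1N]$, there is an array with $N$ columns, $\kappa_1N$ rows and labels 0 and 1, in which every column has label 1 exactly $a$ times.*

PROOF. By exchanging the labels, assume $a\le\kappa_1N/2$. If $a=0$ or $a\ge\kappa N$, stack difference matrices from Lemma 2.2, one for each label that occurs.

Otherwise $a=q\kappa w$ with $1\le w<N$. Form $\lceil N/w\rceil$ groups of at most $w$ columns. Give each group a difference matrix with $\kappa w$ rows and label 1. Their hole product, with $P\le CN/w$, has label 1 exactly $a$ times in each column. It has $q(P+1)\kappa w\le CN$ rows, with $C$ independent of $\kappa_1$. If $\kappa_1$ is large, Lemma 2.2 supplies the remaining rows, with label 0. □

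The next lemma lets the frequency vary freely between columns. Each frequency is written with three digits, and a separate array supplies each digit.

**LEMMA 3.2.** *There is a constant $C$ such that the following holds. Let $m\ge CL$ be a multiple of $\kappa$, and let $a_1,\dots,a_L\in[0,m]$ be multiples of $q$. Then there is an array with $m$ rows, at most $CL$ of them distinct, in which column $h$ has label 1 in $a_h$ rows and label 0 in the others.*

PROOF. Exchanging the labels in individual columns, assume $a_h\le m/2$.

Suppose that $N^2\ge L$ and that each column is assigned a multiple of $q\kappa$ in $[0,\kappa_1N]$. Divide the columns into groups of size at most $N$, with a common assigned value in each group. This can be done with at most

$$\kappa_1N/(q\kappa)+1+L/N\le\kappa_1N$$

groups, and Lemma 3.1 gives each group an array with $\kappa_1N$ rows.

Let $G=\lceil L^{1/2}\rceil$, and let $A$ be an integer to be chosen. We obtain three arrays. In each, the frequency of label 1 can be prescribed separately for every column.

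1. Take $N=AG$ and form the ordinary product with a difference matrix having $\kappa\kappa_1N$ rows. There are $R_1=\kappa\kappa_1^2A^2G^2$ rows. The frequency can be any multiple of $q\kappa^2\kappa_1AG$ in $[0,R_1]$.
2. Take $N=G$ and form the hole product with a fixed prime $\kappa_1G\le P\le CG$. There are $R_2=q(P+1)\kappa_1G\le CG^2$ rows. The frequency can be any multiple of $q^2\kappa$ in $[0,q\kappa_1G]$.
3. Make each column a group, with $t$ rows, all signs zero and an arbitrary number of labels 1. Form the hole product with a prime $L\le P'\le CL$. There are $q(P'+1)t$ rows, at most $2q(P'+1)$ of them distinct. The frequency can be any multiple of $q$ in $[0,qt]$.

Stack $k$ identical copies of the first array, $k'=\kappa^2Ak$ identical copies of the second, and one copy of the third with $t=q\kappa k'$. The range of frequencies supplied by the second stack equals the step of the first. The range of the third equals the step of the second. Thus every multiple of $q$ in $[0,kR_1]$ is available for each column.

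The second and third stacks together have at most $C_0AkG^2$ rows, where $C_0$ does not depend on $A$. Fix $A\ge2C_0$, so that this number is at most $kR_1/2$. Take $k=\lceil m/(2R_1)\rceil$. All the $a_h$ can then be attained. The number of rows used is a multiple of $\kappa$ and is at most $3m/4+3R_1/2$.

If $m\ge6R_1+4\kappa L$, at least $\kappa L$ rows remain. Fill them by Lemma 2.2, with label 0. The number of distinct rows is at most $R_1+R_2+2q(P'+1)+3\kappa L\le CL$. □

We pass to many labels by a variant of the alias method of Walker (1977).

**LEMMA 3.3.** *There is a constant $C_1$, depending only on $q$, such that the following holds. For each of $L$ columns, prescribe frequencies for at most $Q$ labels. Suppose that these are multiples of $q\kappa$ and have the same sum $m\ge C_1QL$ in every column. Then there is a full array with these frequencies and at most $C_1QL$ distinct rows.*

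PROOF. It suffices to construct an array with all frequencies divided by $q$, and then take translates. Measure frequencies in units of $\kappa$ rows. Divide the rows into $Q$ blocks, each a whole number of units, whose sizes differ by at most one unit.

We distribute the labels of each column so that every block receives at most two. Fill the blocks one at a time, keeping the number of unexhausted labels no larger than the number $k$ of unfilled blocks. The most frequent remaining label is always large enough to fill the smallest remaining block. If $k=1$ or fewer than $k$ labels remain, use it to do so.

Otherwise the rarest remaining label fits into the largest remaining block. Place all of it there. It occupies at least one unit, so the space left is no larger than the smallest block, and the most frequent label can fill it. In both cases the requirement on the number of labels is preserved.

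Now apply Lemma 3.2 to each block and stack the results. □

The bound in Lemma 3.3 involves $L\max_hQ_h$. To replace this by $\sum_hQ_h$, we join columns of different magnitudes by means of a prefix code.

PROOF OF THEOREM 3.1. We may assume that the $\mu_h$ are rational. The general case follows by taking a convergent subsequence of joint distributions, since (i), (ii) and the bound on the support pass to the limit. We take the signs in $\mathbb F_q$, which is allowed because Lemma 3.3 gives full arrays.

Order the columns so that $Q_1\ge\dots\ge Q_L$. For $0\le j\le J=\lfloor\log_2L\rfloor$, let *class* $j$ consist of the columns with $2^j\le h<2^{j+1}$. Put $Q^{(j)}=Q_{2^j}$. By monotonicity,

$$2^jQ^{(j)}\le M,\qquad\sum_j2^jQ^{(j)}\le2M.\tag{3.1}$$

Define

$$\rho_j=\frac18\left\{\frac{2^jQ^{(j)}}M+\frac1{(j+1)^2}\right\}.$$

Then $\rho_j\le1/4$ and $\sum_j\rho_j<1/2$. Let $t_j=q^{d_j}$ be the smallest power of $q$ with $t_j\ge1/\rho_j$, and put $t=\max_jt_j\le8q(J+1)^2$. Since $\sum_jq^{-d_j}\le1$, Kraft's theorem gives words $w_j\in\mathbb F_q^{d_j}$, none of which is a prefix of another.

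Let $A$ be a large constant. Since $(J+1)^4\le CM$, we can choose a multiple $R$ of $q\kappa t$ in $[AM,2AM]$ with $q\kappa t\le\rho_jR$ for all $j$. In $\{0,\dots,R-1\}$ choose consecutive disjoint intervals $I_0,\dots,I_J$, starting at 0, whose lengths are multiples of $q\kappa t$ and satisfy $\rho_jR\le|I_j|\le2\rho_jR$.

A *$j$-slot* is an interval $\{\nu t_j,\dots,(\nu+1)t_j-1\}$. The number of $j$-slots outside $I_j$ is $R_j=(R-|I_j|)/t_j$, a multiple of $q\kappa$. Using $t_j\le q/\rho_j$ and $2^j/(j+1)^2\ge4/9$, we have, for large $A$,

$$R_j\ge\frac{A\,2^jQ^{(j)}}{16q}\ge C_12^jQ^{(j)},\qquad \frac{|I_j|}{t_j}\ge\frac{\rho_j^2R}{q}\ge\frac{AQ^{(j)}}{144q}\ge q\kappa Q^{(j)}.\tag{3.2}$$

For a column $h$ in class $j$, round each number $R\mu_h(\ell)/t_j$ down to a multiple of $q\kappa$. By the second part of (3.2), the sum is still at least $R_j$. Decrease the numbers further to obtain nonnegative multiples $a_h(\ell)$ of $q\kappa$ with sum $R_j$. By the first part of (3.2), Lemma 3.3 gives class $j$ an array $U_j$ with $R_j$ rows and these frequencies.

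The residuals $a'_h(\ell)=R\mu_h(\ell)-t_ja_h(\ell)$ are nonnegative and rational, with sum $|I_j|$. Choose a large integer $k$, common to all classes, such that every $ka'_h(\ell)$ is a multiple of $q\kappa$. Lemma 3.3 gives class $j$ a second array $U'_j$ with these frequencies. It has $k|I_j|$ rows, at most $C_12^jQ^{(j)}$ of them distinct. Arrange its equal rows consecutively.

Identify the base-$q$ digits $r_0,r_1,\dots$ of an integer $r$, least significant first, with elements of $\mathbb F_q$. Put

$$\phi_j(r)=\sum_{i<d_j}w_{j,i}r_i.$$

We now form a matrix with rows $(r,i,e)$, where $0\le r<R$, $1\le i\le k$ and $e\in\mathbb F_q$.

- If $r$ lies in the $\nu$th $j$-slot outside $I_j$, class $j$ receives row $\nu$ of $U_j$, with $\phi_j(r)$ added to its signs.
- On the pairs $(r,i)$ with $r\in I_j$, taken in lexicographic order, class $j$ receives the successive rows of $U'_j$, with $e$ added to their signs.

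Label $\ell$ occurs in column $h$ exactly $qk\{t_ja_h(\ell)+a'_h(\ell)\}=qkR\mu_h(\ell)$ times. Two columns of one class are orthogonal, since additions common to both do not change their differences.

Consider two classes $j\ne j'$ with $t_j\le t_{j'}$. If $r\in I_j\cup I_{j'}$, varying $e$ fixes all labels and translates the signs of exactly one of the two classes. The other values of $r$ form a union of $j$-slots. On each such slot, the rows taken from $U_j$ and $U_{j'}$ are fixed. Since $w_j$ is not a prefix of $w_{j'}$, the difference $\phi_j-\phi_{j'}$ is a nonconstant affine function of $r_0,\dots,r_{d_j-1}$ on the slot, so it takes all values equally often. The matrix is therefore an array.

For fixed $e$, as $(r,i)$ runs in lexicographic order, the row changes only when $r$ changes or some $U'_j$ passes to a different row. By (3.1), there are at most $q(R+2C_1M)\le CM$ distinct rows. Take translates to make the array full, and choose a row uniformly at random. □

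## 4. The number of replicates needed for balance

### 4.1. Prescribed subsampling fractions

**THEOREM 4.1.** *Assume (1.2), with $q$ a prime power. Then there is a balanced plan with at most $Cn$ replicates, where $C$ depends only on $q$. Every balanced plan has at least $n-L+1>n/2$ replicates.*

PROOF. Write $r_h/n_h=a_h/q_h$ in lowest terms. Then $q_h\ge2$ divides both $q$ and $n_h$. Apply Proposition 2.1 with $q_h$ symbols and $v=n_h$. A label for stratum $h$ is a pair consisting of a row $x$ of that matrix and a permutation $\pi$ of $\mathbb Z_{q_h}$. The number of labels is

$$Q_h=c(q_h)\,q_h!\,(n_h-1)\le Cn_h.\tag{4.1}$$

With a label $(x,\pi)$ and a sign $\sigma\in\mathbb Z_q$, associate the set

$$\mathbf s_h=\{i:\ (\pi(x_i)+\sigma)\bmod q_h\in\{0,\dots,a_h-1\}\}.$$

It has $r_h$ elements because $x$ is even. Apply Theorem 3.1 with uniform $\mu_h$.

Given its label, a stratum retains each unit with probability $a_h/q_h$. By (ii), units in different strata are retained together with the product of these probabilities. Given $x$, two units $i,j$ of stratum $h$ are retained together with probability $a_h/q_h$ if $x_i=x_j$, and with probability $a_h(a_h-1)/\{q_h(q_h-1)\}$ otherwise. By Proposition 2.1, their unconditional probability does not depend on the pair. Since $|\mathbf s_h|=r_h$, it has the value in (1.1). Clearing the denominators of the probabilities gives the required plan.

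For the lower bound, let $1_{\mathbf s}\in\mathbb R^n$ be the indicator vector of $\mathbf s$. By (1.1), the average of $1_{\mathbf s}1_{\mathbf s}^{\mathsf T}$ over a balanced plan is

$$\xi\xi^{\mathsf T}+\sum_h\frac{r_h(n_h-r_h)}{n_h(n_h-1)}\,\Pi_h.$$

Here $\xi$ equals $r_h/n_h$ on stratum $h$, and $\Pi_h$ is the projection onto the contrasts within that stratum. This matrix has rank $n-L+1$, and each replicate contributes a matrix of rank one. □

The total size behaves differently. Recall that $\Lambda=\operatorname{lcm}(n_1-1,\dots,n_L-1)$.

**THEOREM 4.2.** *Assume (1.2), with any integer $q\ge2$. There is a balanced plan with size at most $C(\Lambda+Ln_*)$ and at most $CLn_*$ replicates. Every balanced plan has size at least $\max\{n/2,\Lambda/(q!)^2\}$. In particular, for fixed $q$ and $n_*=O(n/L)$, the smallest size has order $n+\Lambda$.*

PROOF. By (4.1), the least common multiple of the $Q_h$ is at most $C\Lambda$. Let $m$ be the smallest common multiple of the numbers $q\kappa Q_h$ that is at least $C_1L\max_hQ_h$. Then $m\le C(\Lambda+Ln_*)$. Repeat the proof of Theorem 4.1, using Lemma 3.3 with frequencies $m/Q_h$ in place of Theorem 3.1. That lemma does not require $q$ to be a prime power.

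Conversely, consider a balanced plan of size $m$. The rank argument gives $m>n/2$. Put $a=qr_h/n_h$. Since $mr_h(r_h-1)/\{n_h(n_h-1)\}$ is an integer, $n_h-1$ divides $ma(an_h-q)$, and hence divides $ma(q-a)$. As $a(q-a)$ divides $(q!)^2$, it follows that $\Lambda$ divides $m(q!)^2$. □

REMARKS.

1. Take $r_h=n_h/2$, and let the numbers $n_h-1$ be the odd primes up to $x$. The prime number theorem gives $\log\Lambda\sim x$ and $n\sim x^2/(2\log x)$. A balanced plan without repetitions therefore has at least $\exp\{(1+o(1))(n\log n)^{1/2}\}$ replicates. With repetitions, $Cn$ suffice.
2. We do not know whether Theorem 4.1 holds for every $q$. Nor do we know whether (1.2) can be replaced by the assumption that the fractions $r_h/n_h$ stay away from 0 and 1.

### 4.2. Arbitrary stratified designs

Strata of odd size and unequal sampling fractions can both be handled exactly by comparing two half-samples with each other. For two units per stratum and negligible sampling fractions, this is the familiar difference form of BRR [see Rao and Wu (1985)].

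Call $\mathbf s$ a *half-sample* if every $|\mathbf s_h|$ is $\lfloor n_h/2\rfloor$ or $\lceil n_h/2\rceil$. Put

$$\bar y^{\mathbf s}=\sum_h\frac{W_h}{|\mathbf s_h|}\sum_{i\in\mathbf s_h}y_{hi},\qquad S_h^2=\frac1{n_h-1}\sum_i(y_{hi}-\bar y_h)^2,$$

where $\bar y_h$ is the sample mean of stratum $h$.

**THEOREM 4.3.** *There is an absolute constant $C$ with the following property. For any $n_h\ge2$ and $f_h\in[0,1]$, there are at most $Cn$ pairs $(\mathbf s^\nu,\mathbf t^\nu)$ of half-samples, and positive weights $\omega_\nu$ with sum one, such that*

$$\frac14\sum_\nu\omega_\nu\bigl(\bar y^{\mathbf s^\nu}-\bar y^{\mathbf t^\nu}\bigr)^2=\sum_hW_h^2(1-f_h)\frac{S_h^2}{n_h}\tag{4.2}$$

*for all real values of the $y_{hi}$ and $W_h$.*

PROOF. Fix a stratum, and put $r=\lfloor n_h/2\rfloor$ and $d=\lceil n_h/2\rceil$. Take the matrix of Proposition 2.1 with $q=2$ and $v=2d$. Delete one column if $n_h$ is odd, and write the symbols as $\pm1$. Every row $x$ splits the stratum into sets of sizes $r$ and $d$.

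For a uniformly chosen row, $Ex_ix_j$ has a common value $\gamma$ for $i\ne j$. Taking expectations in $\sum_i(x_i-\bar x)^2=4rd/n_h$ gives $(1-\gamma)(n_h-1)=4rd/n_h$. The mean of the $y_{hi}$ over $\{i:x_i=1\}$, minus their mean over $\{i:x_i=-1\}$, is

$$D_h(x)=\frac{n_h}{2rd}\sum_ix_i(y_{hi}-\bar y_h).$$

Consequently,

$$ED_h(x)^2=\Bigl(\frac{n_h}{2rd}\Bigr)^2(1-\gamma)(n_h-1)S_h^2=\frac{n_h}{rd}S_h^2.$$

Use the rows as equally likely labels, with total probability $(1-f_h)4rd/n_h^2\le1$. Give the remaining probability to one idle label. For a row $x$ and a sign $\sigma$, let $\mathbf s_h=\{i:(-1)^\sigma x_i=1\}$, and let $\mathbf t_h$ be its complement. For the idle label, let $\mathbf s_h=\mathbf t_h=\{1,\dots,r\}$ and $D_h=0$.

Couple the strata by Theorem 3.1 with $q=2$, and let the $\omega_\nu$ be the probabilities of the points. Then

$$\bar y^{\mathbf s}-\bar y^{\mathbf t}=\sum_h(-1)^{\sigma_h}W_hD_h(\ell_h).$$

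The cross products have expectation zero by (ii). The $h$th square has expectation $4W_h^2(1-f_h)S_h^2/n_h$. □

The right side of (4.2) is a quadratic form of rank $n-L$ when all $f_h<1$ and $W_h>0$. In that case at least $n-L$ pairs are necessary.

## 5. Consistency for sample quantiles

Let $\hat F^{\mathbf s}(x)$ be the statistic $\bar y^{\mathbf s}$ computed from the indicators $I_{(y_{hi}\le x)}$, and let $\hat\theta^{\mathbf s}=(\hat F^{\mathbf s})^{-1}(p)$. Write $\hat F$ for the full-sample version. The quantity to be estimated is

$$V=\frac{n\operatorname{Var}\{\hat F(\theta)\mid\text{population}\}}{F'(\theta)^2},$$

which is the normalized design variance (2.8) of Shao and Wu (1992). With the pairs of Theorem 4.3, define

$$\hat V=\frac n4\sum_\nu\omega_\nu\bigl(\hat\theta^{\mathbf s^\nu}-\hat\theta^{\mathbf t^\nu}\bigr)^2.$$

**THEOREM 5.1.** *Under Conditions 1–3, $\hat V-V\to0$ in probability under the joint distribution of the population and the sample.*

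PROOF. We follow the strategy of Shao and Wu, combining a Bahadur representation with a fourth-moment bound. Under the joint distribution the $y_{hi}$ are independent, with distributions $H_h$. For a fixed half-sample, $\hat F^{\mathbf s}$ has mean $F$ and gives each unit weight at most $3W_h/n_h\le3b_0/n$. Put

$$T_{\mathbf s}=n^{1/2}(\hat\theta^{\mathbf s}-\theta),\qquad Z_{\mathbf s}=n^{1/2}\{p-\hat F^{\mathbf s}(\theta)\}/F'(\theta).$$

By the inequality of Hoeffding (1963), the $Z_{\mathbf s}$ have uniformly bounded fourth moments, and

$$\Pr\{|T_{\mathbf s}|>x\}\le2\exp\{-2b_1^2x^2/(3b_0)\},\qquad0<x\le bn^{1/2}.\tag{5.1}$$

For fixed real $x$, the event $\{T_{\mathbf s}\le x\}$ is the same as

$$Z_{\mathbf s}\le n^{1/2}\{\hat F^{\mathbf s}(\theta+xn^{-1/2})-\hat F^{\mathbf s}(\theta)\}/F'(\theta).$$

The right side has mean $x+o(1)$ and variance $O(n^{-1/2})$, uniformly in $\mathbf s$. Thus, for every $\varepsilon>0$, the probabilities of $\{T_{\mathbf s}\le x,\ Z_{\mathbf s}\ge x+\varepsilon\}$ and $\{T_{\mathbf s}\ge x+\varepsilon,\ Z_{\mathbf s}\le x\}$ tend to zero. By Lemma 1 of Ghosh (1971), these limits and the tightness of $Z_{\mathbf s}$ imply that $T_{\mathbf s}-Z_{\mathbf s}\to0$ in probability along any sequence of half-samples.

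Let $\Omega$ be the event that $3\hat F(-c_0)<p$ and $3\{1-\hat F(c_0)\}<1-p$. By Conditions 2 and 3, $\Pr(\Omega)\to1$. On $\Omega$, every half-sample satisfies $|\hat\theta^{\mathbf s}|\le c_0$, so $|T_{\mathbf s}|=O(n^{1/2})$. Together with (5.1), this shows that $E(T_{\mathbf s}^4I_\Omega)$ is uniformly bounded. Uniform integrability now gives

$$\max_{\mathbf s}E\{(T_{\mathbf s}-Z_{\mathbf s})^2I_\Omega\}\to0.\tag{5.2}$$

Let $\hat V_0=\frac14\sum_\nu\omega_\nu(Z_{\mathbf s^\nu}-Z_{\mathbf t^\nu})^2$. The weights are nonrandom and sum to one, so (5.2) and the triangle inequality give $\hat V^{1/2}-\hat V_0^{1/2}\to0$ in probability. By (4.2),

$$\hat V_0=\frac n{F'(\theta)^2}\sum_hW_h^2(1-f_h)\frac{S_h^2}{n_h},$$

where $S_h^2$ is now computed from the indicators $I_{(y_{hi}\le\theta)}$. Given the population, $\hat V_0$ has mean $V$.

Write $S_h^2=n_h\hat p_h(1-\hat p_h)/(n_h-1)$, where $\hat p_h$ is the sample proportion. This function of $\hat p_h$ has Lipschitz constant at most 2, so its conditional variance is at most $1/n_h$. By Condition 2, the conditional variance of $\hat V_0$ is therefore at most

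$$b_1^{-4}\sum_h(b_0^2n_h/n)^2/n_h=O(n^{-1}).$$

Hence $\hat V_0-V\to0$ in probability. Since $V$ is bounded, the theorem follows. □

## REFERENCES

DE LAUNEY, W. and GORDON, D. M. (2001). A comment on the Hadamard conjecture. *J. Combin. Theory Ser. A* **95** 180–184.

FAY, R. E. (1989). Theory and application of replicate weighting for variance calculations. In *Proceedings of the Section on Survey Research Methods* 212–217. Amer. Statist. Assoc.

GHOSH, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42** 1957–1961.

GREEN, B. and TAO, T. (2010). Linear equations in primes. *Ann. of Math.* **171** 1753–1850.

GUPTA, V. K. and NIGAM, A. K. (1987). Mixed orthogonal arrays for variance estimation with unequal numbers of primary selections per stratum. *Biometrika* **74** 735–742.

GURNEY, M. and JEWETT, R. S. (1975). Constructing orthogonal replications for variance estimation. *J. Amer. Statist. Assoc.* **70** 819–821.

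HARVEY, N. and SAHAMI, A. (2024). Explicit orthogonal arrays and universal hashing with arbitrary parameters. arXiv:2405.08787.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KARLOFF, H. and MANSOUR, Y. (1997). On construction of $k$-wise independent random variables. *Combinatorica* **17** 91–107.

KUPERBERG, G., LOVETT, S. and PELED, R. (2017). Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* **27** 919–972.

MCCARTHY, P. J. (1969). Pseudoreplication: Half-samples. *Rev. Internat. Statist. Inst.* **37** 239–264.

MUKERJEE, R. (1998). On balanced orthogonal multi-arrays: Existence, construction and application to design of experiments. *J. Statist. Plann. Inference* **73** 149–162.

PALEY, R. E. A. C. (1933). On orthogonal matrices. *J. Math. and Phys.* **12** 311–320.

RAO, J. N. K. and SHAO, J. (1996). On balanced half-sample variance estimation in stratified random sampling. *J. Amer. Statist. Assoc.* **91** 343–348.

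RAO, J. N. K. and WU, C. F. J. (1985). Inference from stratified samples: Second order analysis of three methods for nonlinear statistics. *J. Amer. Statist. Assoc.* **80** 620–630.

SHAO, J. and WU, C. F. J. (1992). Asymptotic properties of the balanced repeated replication method for sample quantiles. *Ann. Statist.* **20** 1571–1593.

SITTER, R. R. (1993). Balanced repeated replications based on orthogonal multi-arrays. *Biometrika* **80** 211–221.

SLOOTBEEK, G. T. (1998). Bias correction in the balanced-half-sample method if the number of sampled units in some strata is odd. *J. Official Statist.* **14** 181–188.

STINSON, D. R. (1987). Frames for Kirkman triple systems. *Discrete Math.* **65** 289–300.

WALKER, A. J. (1977). An efficient method for generating discrete random variables with general distributions. *ACM Trans. Math. Software* **3** 253–256.

WU, C. F. J. (1991). Balanced repeated replications based on mixed orthogonal arrays. *Biometrika* **78** 181–188.

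WYNN, H. P. (1977). Convex sets of finite population plans. *Ann. Statist.* **5** 414–418.
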